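# A Short Proof of the Error Bound for Partial AUC Estimation from Positive-unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial area under the receiver operating characteristic curve (pAUC) measures how well a classifier detects positives when its false positive rate (FPR) is confined to a given range. Kumagai et al. (2026) introduced a pAUC estimator that needs only positive and unlabeled (PU) data and proved a finite-sample bound on its error. Their proof analyzes two pairwise statistics separately, using a deviation inequality for monotone weights. In this paper, we give a proof that needs neither ingredient. Once a positive score is fixed, its contribution to the estimator is the signed mass of a single interval. We bound the error of this mass and take an average. This proves the theorem under the same hypotheses and with smaller constants.

## 1 Introduction

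The receiver operating characteristic (ROC) curve describes the trade-off between the true positive rate (TPR) and the FPR of a score function. In applications such as medical screening, only FPRs in a range $[\alpha,\beta]$ are acceptable. The relevant summary is then the pAUC, which is the average TPR over this range (Dodd & Pepe, 2003).

The usual pAUC estimators need labeled negative data. Kumagai et al. (2026) constructed one from $N^{\rm p}$ positive and $N$ unlabeled instances with known class-prior $\pi$. Their main guarantee (Theorem A.6) assumes that the tail probabilities of the unlabeled and positive scores are estimated uniformly within $\epsilon_N$ and $\epsilon_{N^{\rm p}}$. It bounds the error of the estimator by

$$
B_{N,N^{\rm p}}:=\frac{1}{(\beta-\alpha)(1-\pi)}\left[4\epsilon_N+\Big(1+2\pi+3\pi\frac{N^{\rm p}}{N^{\rm p}-1}\Big)\epsilon_{N^{\rm p}}+\frac{\pi}{N^{\rm p}-1}\right]. \tag{1}
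$$

The estimator is a difference of two double sums over pairs of instances. The original proof sums over the higher-scoring instance of each pair first. This leaves two empirical means with data-dependent weights, although the hypothesis controls only unweighted tail probabilities. Two lemmas bridge this gap: a deviation inequality for monotone weights on intervals (Lemma A.4), and a separate error decomposition for each double sum (Lemma A.5).

In this paper, we sum in the opposite order. For a fixed positive score $z$, both inner sums count points in the same interval, namely the part of the selected score range below $z$. No weight appears, so the hypothesis applies directly. On the FPR axis, the true mass of this interval is an integral whose limits are close to $\alpha$ and $\beta$. Averaging over $z$ then leads straight to the integral that defines the pAUC. Hence we also avoid the pairwise formula for the population pAUC and the convention for its possibly infinite threshold at $\alpha=0$.

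This paper makes three contributions: (1) We prove Eq. (1) by averaging one elementary pointwise estimate. (2) We reduce the coefficient of $\epsilon_{N^{\rm p}}$ inside the brackets to $(\beta-\alpha)(1-\pi)+4\pi$. (3) We obtain the class-prior error bound of Kumagai et al. (their Theorem A.8) from the same estimate.

## 2 Related Work

Uniform convergence bounds are known for the pAUC (Narasimhan & Agarwal, 2017) and for its surrogates (Kar et al., 2014). Shao et al. (2022) simplified the analysis of a surrogate through an instance-wise reformulation. However, these results use labeled negative data. With PU data, the estimated negative distribution is a signed measure, and the estimated FPR need not be monotonic.

Writing an ROC summary as an average over positive instances is a classical idea. It appears in the structural components of DeLong et al. (1988) and in the placement values of Pepe & Cai (2004). For the pAUC, it appears in the estimator of Wang & Chang (2011), studied further by Yang et al. (2017). We borrow this viewpoint and apply it to a signed measure with estimated thresholds.

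Eliminating the negative distribution through the class-prior is standard in PU learning (du Plessis et al., 2015), including for ROC curves and the AUC (Jain et al., 2017; Sakai et al., 2018). The closest work is that of Kumagai et al. (2026), which contains the only earlier proof of Eq. (1) that we know. We keep three of its observations and prove each where it is used: the estimated FPR is uniformly accurate, the true FPRs at the estimated thresholds are therefore near their targets, and the diagonal terms of the positive-positive sum vanish. Our simplification lies in the passage from these observations to the pAUC.

## 3 Preliminaries

This section fixes the notation for the pAUC. Let $p^{\rm p}$ and $p^{\rm n}$ be the positive and negative densities on an input space $\mathcal X$. The marginal density is $p=\pi p^{\rm p}+(1-\pi)p^{\rm n}$, where $\pi\in[0,1)$. For a score function $s:\mathcal X\to\mathbb R$, let $\mu^{\rm p}$, $\nu$, and $\mu$ be the distributions of $s({\bf x})$ under $p^{\rm p}$, $p^{\rm n}$, and $p$, respectively. We usually suppress the dependence on $s$. Define

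$$
{\rm TPR}(t):=\mu^{\rm p}((t,\infty)),\qquad {\rm FPR}(t):=\nu((t,\infty)),\qquad t_u:=\inf\{t\in\mathbb R:{\rm FPR}(t)\le u\}.
$$

The threshold $t_u$ is finite for $0<u<1$. The pAUC is

$$
{\rm pAUC}(\alpha,\beta):=\frac1{\beta-\alpha}\int_\alpha^\beta{\rm TPR}(t_u)\,du. \tag{2}
$$

With $I(\cdot)$ denoting the indicator function, a positive instance with score $z$ contributes to this integral the amount

$$
h(z):=\int_\alpha^\beta I(z>t_u)\,du. \tag{3}
$$

Since the FPR is non-increasing and right-continuous, for $0<u<1$ we have

$$
t_u>t\iff u<{\rm FPR}(t). \tag{4}
$$

Consequently, if $U$ is uniform on $(0,1)$, then $t_U$ has distribution $\nu$. This is the usual quantile transform.

## 4 Theoretical Analysis

Section 4.1 recalls the estimator and the hypotheses of Kumagai et al. (2026). Section 4.2 proves the pointwise estimate, and Section 4.3 averages it to obtain the main theorem. Section 4.4, which the main theorem does not use, treats an inaccurate class-prior.

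### 4.1 Problem Setting

Let $0\le\alpha<\beta<1$. We observe $N^{\rm p}\ge2$ instances drawn from $p^{\rm p}$ and $N$ instances drawn from $p$. Denote their scores by $z^{\rm p}_1,\dots,z^{\rm p}_{N^{\rm p}}$ and $z_1,\dots,z_N$, and the empirical distributions of these scores by $\hat\mu^{\rm p}$ and $\hat\mu$. The negative score distribution and its signed estimate are

$$
\nu=\frac{\mu-\pi\mu^{\rm p}}{1-\pi},\qquad \hat\nu:=\frac{\hat\mu-\pi\hat\mu^{\rm p}}{1-\pi}. \tag{5}
$$

Put $\widehat{\rm TPR}(t):=\hat\mu^{\rm p}((t,\infty))$ and $\widehat{\rm FPR}(t):=\hat\nu((t,\infty))$.

For $\gamma\in\{\alpha,\beta\}$, let $\hat t_\gamma$ be the smallest observed score $t$, from either sample, with $\widehat{\rm FPR}(t)\le\gamma$. It exists because $\widehat{\rm FPR}$ vanishes at the largest score, and clearly $\hat t_\beta\le\hat t_\alpha$. Clipping $\widehat{\rm FPR}$ to $[0,1]$ gives the same thresholds, since $0\le\gamma<1$. The estimator is

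$$
\widehat{\rm pAUC}(\alpha,\beta):=\frac{\widehat A-\pi\widehat B}{(\beta-\alpha)(1-\pi)}, \tag{6}
$$

where $\widehat A,\widehat B\in[0,1]$ are the pairwise averages

$$
\begin{aligned}
\widehat A&:=\frac1{N^{\rm p}N}\sum_{n=1}^{N^{\rm p}}\sum_{m=1}^{N}I(z^{\rm p}_n>z_m)\,I(z_m\in[\hat t_\beta,\hat t_\alpha]),\\
\widehat B&:=\frac1{N^{\rm p}(N^{\rm p}-1)}\sum_{n\ne m}I(z^{\rm p}_n>z^{\rm p}_m)\,I(z^{\rm p}_m\in[\hat t_\beta,\hat t_\alpha]).
\end{aligned}
$$

For a class $\mathcal S$ of score functions, the accuracy of the two samples is measured by

$$
\Delta_N:=\sup_{s\in\mathcal S,\,t\in\mathbb R}\big|(\hat\mu-\mu)((t,\infty))\big|,\qquad
\Delta_{N^{\rm p}}:=\sup_{s\in\mathcal S,\,t\in\mathbb R}\big|\widehat{\rm TPR}(t)-{\rm TPR}(t)\big|.
$$

The only condition on the distributions is the one in the original theorem.

**Assumption 4.1.** The measure $\nu$ has no point masses for any $s\in\mathcal S$.

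### 4.2 Error at a Single Positive Score

We state the pointwise estimate for a general signed measure $\rho$. The main theorem uses $\rho=\hat\nu$ and finite thresholds. The value $+\infty$, at which both half-lines below are empty and the FPR is zero, is allowed only for use in Section 4.4.

**Lemma 4.2.** *Let Assumption 4.1 hold. Let $\rho$ be a finite signed measure on $\mathbb R$, let $-\infty<b\le a\le+\infty$, and suppose that*

$$
|\rho((t,\infty))-{\rm FPR}(t)|\le\eta\quad\text{for all }t\in\mathbb R, \tag{7}
$$

$$
\rho((t,\infty))\le\gamma\le\rho([t,\infty))\quad\text{for }(t,\gamma)\in\{(a,\alpha),(b,\beta)\}. \tag{8}
$$

*Then, for every $z\in\mathbb R$, the interval $J_z:=[b,a]\cap(-\infty,z)$ satisfies*

$$
|\rho(J_z)-\nu(J_z)|\le2\eta\qquad\text{and}\qquad|\nu(J_z)-h(z)|\le2\eta. \tag{9}
$$

*Proof.* By Eq. (7) and its limit from the left, $\rho$ and $\nu$ differ by at most $\eta$ on every upper half-line, open or closed. Since $J_z$ is the difference of two nested half-lines of this kind, the first inequality follows.

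By Assumption 4.1, we may remove the point $b$ from $J_z$ without changing its $\nu$-mass. Thus, Eq. (4) gives

$$
\nu(J_z)=\mathbb P(b<t_U\le a,\ t_U<z)=\int_{{\rm FPR}(a)}^{{\rm FPR}(b)}I(z>t_u)\,du.
$$

This is the integral in Eq. (3) with its limits moved. Both half-lines starting at $a$ have $\nu$-mass ${\rm FPR}(a)$, again by Assumption 4.1, so Eq. (8) gives

$$
\alpha-\eta\le\rho([a,\infty))-\eta\le{\rm FPR}(a)\le\rho((a,\infty))+\eta\le\alpha+\eta.
$$

Likewise, $|{\rm FPR}(b)-\beta|\le\eta$. Each limit has therefore moved by at most $\eta$, and the integrand lies in $[0,1]$. This proves the second inequality. ∎

### 4.3 Finite-sample Error of the Estimator

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $0\le\alpha<\beta<1$, $N^{\rm p}\ge2$, $\Delta_N\le\epsilon_N$, and $\Delta_{N^{\rm p}}\le\epsilon_{N^{\rm p}}$. Then, for all $s\in\mathcal S$,*

$$
\big|\widehat{\rm pAUC}_s(\alpha,\beta)-{\rm pAUC}_s(\alpha,\beta)\big|
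\ \le\ \epsilon_{N^{\rm p}}+\frac{4\epsilon_N+4\pi\epsilon_{N^{\rm p}}+\pi/N^{\rm p}}{(\beta-\alpha)(1-\pi)}
\ \le\ B_{N,N^{\rm p}}. \tag{10}
$$

*Proof.* Fix $s$. We apply Lemma 4.2 with

$$
\rho=\hat\nu,\qquad a=\hat t_\alpha,\qquad b=\hat t_\beta,\qquad\eta=\frac{\epsilon_N+\pi\epsilon_{N^{\rm p}}}{1-\pi}.
$$

Eq. (7) follows from Eq. (5) and the triangle inequality. The left inequality in Eq. (8) holds by the definition of $\hat t_\gamma$. For the right one, $\hat\nu([\hat t_\gamma,\infty))$ equals $\widehat{\rm FPR}$ at the largest observed score below $\hat t_\gamma$, which exceeds $\gamma$ by minimality. If there is no such score, it equals $1>\gamma$. Hence

$$
|\hat\nu(J_z)-h(z)|\le4\eta\quad\text{for every }z\in\mathbb R. \tag{11}
$$

Now average over $z=z^{\rm p}_1,\dots,z^{\rm p}_{N^{\rm p}}$. The average of $\hat\mu(J_z)$ is $\widehat A$. Since $z\notin J_z$, the average of $\hat\mu^{\rm p}(J_z)$ is $(1-1/N^{\rm p})\widehat B$. The average of $h(z)$ is $\int_\alpha^\beta\widehat{\rm TPR}(t_u)\,du$. Therefore, Eqs. (5), (6), and (11) give

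$$
\left|(\beta-\alpha)\,\widehat{\rm pAUC}(\alpha,\beta)+\frac{\pi\widehat B}{(1-\pi)N^{\rm p}}-\int_\alpha^\beta\widehat{\rm TPR}(t_u)\,du\right|\le4\eta.
$$

By Eq. (2), the integral is within $(\beta-\alpha)\epsilon_{N^{\rm p}}$ of $(\beta-\alpha)\,{\rm pAUC}(\alpha,\beta)$. Using $0\le\widehat B\le1$ and dividing by $\beta-\alpha$ proves the first inequality in Eq. (10). The second follows by comparing coefficients with Eq. (1), because

$$
(\beta-\alpha)(1-\pi)+4\pi\le1+3\pi\le1+2\pi+3\pi\frac{N^{\rm p}}{N^{\rm p}-1}
\qquad\text{and}\qquad
\frac{\pi}{N^{\rm p}}\le\frac{\pi}{N^{\rm p}-1}.\qquad ∎
$$

Eq. (11) holds for every real $z$ on the given sample. Thus, no independence is needed between the thresholds and the positive scores over which we average. Ties in the data and point masses of $\mu^{\rm p}$ are also allowed.

The gain over Eq. (1) can be substantial for narrow FPR ranges. For example, when $\pi=0.1$, $[\alpha,\beta]=[0,0.1]$, and $N^{\rm p}=50$, the overall coefficient of $\epsilon_{N^{\rm p}}$ falls from about $16.7$ to about $5.4$.

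Because the hypotheses are unchanged, the consequences that Kumagai et al. draw for finite classes and classes of finite VC dimension carry over. For instance, the empirical distribution function of $k$ i.i.d. real random variables has uniform error above $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$ (Massart, 1990). If both samples are i.i.d. and $|\mathcal S|=M$, a union bound shows that Eq. (10) holds with probability at least $1-\delta$ for

$$
\epsilon_N=\sqrt{\frac{\log(4M/\delta)}{2N}},\qquad \epsilon_{N^{\rm p}}=\sqrt{\frac{\log(4M/\delta)}{2N^{\rm p}}}.
$$

### 4.4 Effect of an Inaccurate Class-prior

Lemma 4.2 also gives the population-level bound for a misspecified class-prior $\widetilde\pi\in[0,1)$. Define

$$
\widetilde\nu:=\frac{\mu-\widetilde\pi\mu^{\rm p}}{1-\widetilde\pi},\qquad
\widetilde t_\gamma:=\inf\{t\in\mathbb R:\widetilde\nu((t,\infty))\le\gamma\},
$$

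where $\inf\emptyset=+\infty$, and note that $\widetilde t_\beta\le\widetilde t_\alpha$. The population version of Eq. (6) computed with $\widetilde\pi$ is

$$
\widetilde Q_s:=\frac1{\beta-\alpha}\int\widetilde\nu\big([\widetilde t_\beta,\widetilde t_\alpha]\cap(-\infty,z)\big)\,d\mu^{\rm p}(z).
$$

**Theorem 4.4** (Kumagai et al., 2026, Theorem A.8). *Let Assumption 4.1 hold, and let $0\le\alpha<\beta<1$. Then, for all $s\in\mathcal S$,*

$$
\big|\widetilde Q_s-{\rm pAUC}_s(\alpha,\beta)\big|\le\frac{3|\widetilde\pi-\pi|}{(\beta-\alpha)(1-\widetilde\pi)}.
$$

*Proof.* Since $\mu=\pi\mu^{\rm p}+(1-\pi)\nu$, we have

$$
\widetilde\nu-\nu=\frac{\pi-\widetilde\pi}{1-\widetilde\pi}\,(\mu^{\rm p}-\nu).
$$

Hence $\widetilde\nu$ and $\nu$ differ by at most $\eta:=|\widetilde\pi-\pi|/(1-\widetilde\pi)$ on every Borel set. In particular, Eq. (7) holds for $\rho=\widetilde\nu$.

The function $t\mapsto\widetilde\nu((t,\infty))$ is right-continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Thus $\widetilde t_\gamma>-\infty$. If $\widetilde t_\gamma$ is finite, Eq. (8) follows by approaching it from the right and from the left. If $\widetilde t_\gamma=+\infty$, then $\gamma=0$ and all three terms in Eq. (8) are zero.

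The second inequality in Eq. (9), with $(a,b)=(\widetilde t_\alpha,\widetilde t_\beta)$, now gives $|\widetilde\nu(J_z)-h(z)|\le\eta+2\eta$. Integrating with respect to $\mu^{\rm p}$ completes the proof, since $\int h\,d\mu^{\rm p}=(\beta-\alpha)\,{\rm pAUC}(\alpha,\beta)$ by Fubini's theorem. ∎

Taking $\widetilde\pi=\pi$ recovers the exact representation of the pAUC by the positive and marginal distributions, on which the estimator is based.

## 5 Conclusion

We gave a short proof of the finite-sample error bound of Kumagai et al. (2026) for pAUC estimation from PU data. Fixing the positive score reduces the two pairwise sums to the signed mass of one interval, and averaging the resulting estimate proves the theorem with smaller constants. The same estimate accounts for an inaccurate class-prior.
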